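# A limit on all bounded-temperature schedules: The squared Harmony gap in Gradient Symbolic Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Symbolic Computation searches for an optimal discrete structure with a diffusion that has two controls, a quantization strength and a temperature. We ask how much can be gained by varying them together. For every small $g$ we give a concave quadratic Harmony on four units, with weights bounded independently of $g$, whose best grid point leads by $g$. Started in a fixed region containing the runner-up, this network is wrong at time $t\ge1$ with probability at least $c\,t^{-Kg^2}$, under every deterministic schedule with bounded temperature. The schedule may be non-monotone and tailored to the network. The constant $K$ is absolute, while $c$ depends on $g$ and the temperature bound. Conversely, for networks of fixed size with bounded weights, a two-stage schedule attains an exponent of order $g^2$, however close to the grid the output must lie.

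## 1 Introduction: The cost of optimizing off the grid

### 1.1 The context of the work

Gradient Symbolic Computation (GSC) embeds symbol structures as a grid of points in a space of neural activations (Smolensky, Goldrick, & Mathis, 2014). The network climbs a Harmony function $H$ under noise of temperature $T$, while a penalty of strength $q$ draws it toward the grid.

Tupper, Smolensky, and Cho (2018), henceforth TSC, showed that a large fixed $q$ and slow cooling find the best grid point. Suppose that this point leads by a gap $g$, and that the output must be within $\eta$ of it with probability $1-\epsilon$. Their informal estimate of the time required is
$$\exp\big[\max(g^{-1},\eta^{-1})\,g^{-1}\log(1/\epsilon)\big].\tag{1}$$
They leave open whether joint schedules for $q$ and $T$ do better, for instance schedules that begin with small $q$, as in Cho, Goldrick, and Smolensky (2017).

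For annealing a fixed function on a finite set, Hajek (1988) characterized the convergent cooling schedules, and Catoni (1992) and Trouvé (1996) found the optimal polynomial decay of the error. For bounded Harmonies on a fixed grid, that exponent is at least of order $g$. These results do not cover a continuous landscape that the schedule itself deforms.

Such landscapes also arise in analog Ising machines. There it is known that displacement from the discrete states can reorder the optima (Leleu et al., 2019; Böhm et al., 2021), and Zhou et al. (2026) compare joint schedules by mean-field theory and simulation. For a fixed continuous objective, Kontoyiannis and Meyn (2026) analyze how a final noiseless phase separates spatial accuracy from global search. We know of no earlier bound on the error exponent of GSC that covers all joint schedules.

### 1.2 The technical problem

We show that $\eta$ can be removed from (1), and that in the worst case the remaining factor $g^{-2}$ cannot be improved as $\epsilon\to0$. The second statement is the main result.

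Equilibrium reasoning suggests where $g^{-2}$ comes from. The maxima of $H+qQ$ have heights perturbed by order $1/q$, so they may be misordered until $q$ is of order $1/g$. The barriers between them are then of order $1/g$, and the ratio of gap to barrier is $g^2$. But a schedule can pulse the noise, or switch the penalty on and off, so that the state is never near equilibrium. A lower bound must exclude every such strategy.

Our proof compares paths directly. We turn any noise path that carries the network out of the wrong answer into a path that carries it back in, at a cost larger only by a factor $1+O(g^2)$. The argument draws on comparison methods for competitive systems (Smith, 1995) and on the excursion decompositions of Freidlin and Wentzell (2012).

Section 2 defines the example and previews the results. Section 3 studies its deterministic flow. Section 4 proves the lower bound, Section 5 gives the matching schedule, and Section 6 discusses the scope of the results.

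## 2 The formal problem and a preview of the results

We use the filler/role coordinates of TSC. A state $X\in\mathbb R^N$, $N=FR$, has one block of $F$ coordinates for each of $R$ roles. The grid consists of the states in which every block is a standard basis vector. The Harmony is $H(X)=\frac12X^TWX+b^TX$. The quantization Harmony $Q$ is the sum over blocks $y$ of
$$Q_0(y)=-\tfrac12(|y|^2-1)^2-\tfrac12\sum_i y_i^2(1-y_i)^2 .$$
The dynamics is
$$dX=\big(\nabla H(X)+q(t)\nabla Q(X)\big)\,dt+\sqrt{2T(t)}\,dB.\tag{2}$$
A *schedule* is a pair of deterministic, bounded, measurable functions $q,T\ge0$ on $[0,t_{\rm end}]$. The *gap* is the difference between the two largest values of $H$ on the grid.

Our example has $F=R=2$. Write $X=(y,z)$ and $\bar z=(\frac12,0)$, and let
$$H_g(y,z)=-\tfrac12|y|^2+y_1\big(2(1-z_1)-g\big)-\tfrac M2|z-\bar z|^2.\tag{3}$$
Here $M\ge17$ is a large absolute constant, to be fixed later, and $0<g\le\frac12$. The function $H_g$ is strictly concave. Up to an additive constant, its grid values are:

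| | $z=e_1$ | $z=e_2$ |
|---|---|---|
| $y=e_2$ | $0$ | $-M/2$ |
| $y=e_1$ | $-g$ | $2-g-M/2$ |

The optimum is $x^*=(e_2,e_1)$ and the gap is $g$. The discrete problem is trivial, since improving one filler at a time always leads to $x^*$. Off the grid, however, the last term of (3) pulls $z_1$ below $1$, and this rewards the wrong filler $y_1$.

Initial states will lie in
$$\mathcal I=\{X\in[-2,2]^4:\ y_1\ge|y_2|+\tfrac12\}.$$
This set contains the runner-up $(e_1,e_1)$ and the maximizer of $H_g$ over $\mathbb R^4$. Some restriction is needed, since a network started at $x^*$ can simply be frozen there.

**Fact 1** (Theorem 4.4). For small $g$, a start in $\mathcal I$, and every schedule with $T\le\bar T$, the network (3) ends with $y_1>y_2$ with probability at least $c(g,\bar T)(1+t_{\rm end})^{-Kg^2}$, where $K$ is absolute.

**Fact 2** (Theorem 5.1). For fixed $F$ and $R$, bounded weights and bounded initial states, a two-stage schedule attains an exponent of order $g^2$ for every $\eta$.

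**Fact 3** (Corollary 5.2). For two fillers, a fixed number $R\ge2$ of roles, and $T\le1$, the optimal worst-case time is therefore $\epsilon^{-\Theta(1/g^2)}$ as $\epsilon\to0$.

## 3 Basic properties of the Harmony function and its flow

In this section and the next, $H=H_g$. Change the clock to $s=\int_0^t(1+q)$, and put $a=1/(1+q)$ and $\sigma^2=2T/(1+q)$. Then (2) becomes
$$dX=\mu(s,X)\,ds+d\xi,\qquad \mu=(1-a)\nabla Q+a\nabla H,\qquad d\xi=\sigma\,dB.\tag{4}$$
We assume only that $0\le a(s)\le1$ and $\sigma(s)^2\le2\bar T$. Note that $\int\sigma^2ds=2\int T\,dt$.

A *trajectory* with *control* $v$ is an absolutely continuous path satisfying
$$|\dot X-\mu(s,X)-v|\le g^2\quad\text{a.e.}$$
It is *exact* if the left side vanishes. We write $v=(v_y,v_z)=(v_1,v_2,v_3,v_4)$ and
$$[v]=\sup_s\int_s^{s+1}|v|,\qquad \|v\|^2=\int\frac{|v|^2}{\sigma^2}\,ds,$$
with $0/0=0$. We call $\|v\|$ the *cost* of $v$.

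The objects $\Lambda,A,\phi,\kappa,\beta,M,g_0$ will be chosen in that order, and all are absolute. Until Section 4.3, the positive constants $C$ and $c$ do not depend on $M$, $g$ or the schedule.

Let $f=\nabla Q_0$. Then
$$f_1(y)=y_1(1+3y_1-4y_1^2-2y_2^2),\qquad f_2(y_1,y_2)=f_1(y_2,y_1).$$
With $m=y_1+y_2$, $d=y_1-y_2$ and $h(m)=m+\frac32m^2(1-m)$, expansion gives
$$f_1+f_2=h(m)+\tfrac12d^2(3-5m),\qquad y_2f_1-y_1f_2=y_1y_2\,d\,(3-2m).\tag{5}$$

**Lemma 3.1.** *There are absolute constants $\Lambda\ge4$ and $A$ with the following properties.*

*(a) Every trajectory satisfies $|X(s)|\le e^{-(s-s_0)/2}|X(s_0)|+\Lambda+3[v]$ for $s\ge s_0$.*

*(b) A solution of (4) started in $\mathcal I$ satisfies $\mathbb E|X(s)|^2\le C(1+\bar T)$ for all $s$.*

*(c) Start an exact trajectory with $|X|\le2\Lambda$, and apply a control $(v_1,0,0,0)$ with $v_1\ge0$ and $\int v_1=A$ over one unit of time. Then $y_1$ reaches $2\Lambda+1$ during that time, while $|y_2|\le2\Lambda$.*

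*Proof.* Let $Y=(y,z-\bar z)$. Since $M\ge17$,
$$Y\cdot\nabla H=-|y|^2+(1-g)y_1-4y_1(z_1-\tfrac12)-M|z-\bar z|^2\le-\tfrac12|Y|^2+1 .$$
The quartic terms give $Y\cdot\nabla Q\le-\frac12|Y|^2+C$. Hence $Y\cdot\mu\le-\frac12|Y|^2+C$. Part (a) follows by Gronwall's inequality and part (b) by Itô's formula.

For (c), note that $|y_2|$ decreases whenever it exceeds $1$. Suppose $y_1\le2\Lambda+1$ throughout. Then $\frac d{ds}|Y|^2\le C+Cv_1$, so $|X|\le C\sqrt A$. Also $f_1(y)\ge-C$. Thus $y_1$ increases by at least $A-C\sqrt A$, a contradiction for large $A$. ∎

Set $\mathcal B=\{|X|\le2\Lambda\}$ and $\mathcal B'=\{|X|\le3\Lambda+9A\}$. A trajectory that starts in $\mathcal B$ and has $[v]\le3A$ stays in $\mathcal B'$.

For coarse estimates we can eliminate the second role. Put $\tilde y=y-\frac2M(z_1-\frac12)e_1$. Substituting the equation for $z_1$ shows that, in $\mathcal B'$,
$$\dot{\tilde y}=(1-a)f(\tilde y)+a(e_1-\tilde y)+v_y-\tfrac2Mv_3e_1+o(1).\tag{6}$$
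Here $o(1)$ stands for a term bounded by $C(g+1/M)$. Along trajectories, $m$ and $d$ will denote the sum and difference of the coordinates of $\tilde y$. Let $\Delta$ be the triangle $\{y_1\le1,\ y_2\le1,\ y_1+y_2\ge1\}$.

**Lemma 3.2.** *For each $\beta\in(0,\frac1{20}]$ there is an $L_0$ such that the following holds when $M$ is large and $g$ is small. Consider an uncontrolled trajectory that stays in $\mathcal B'$. At all times at least $L_0$ after its start:*

*(a) $|X|\le\Lambda+1$ and $m\ge-\frac12$;*

*(b) if initially $m\ge\beta$, then $\operatorname{dist}(y,\Delta)\le\beta$;*

*(c) if initially $y_1-|y_2|\ge2\beta$, then $|y-e_1|\le\beta$.*

*Proof.* We repeatedly use one observation. If a quantity moves in one direction, at a speed bounded below, throughout a bounded range, then it leaves that range in bounded time and cannot re-enter it from the far side. By (5) and (6),
$$\dot m=(1-a)\big[h(m)+\tfrac12d^2(3-5m)\big]+a(1-m)+o(1).\tag{7}$$
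This is at least $c$ for $m\le-\frac12$, which with Lemma 3.1(a) proves (a).

The right side of (7) is also at least $\beta/2$ for $\beta\le m\le\frac35$, and at most $-c$ for $m\ge1.48$. So in cases (b) and (c), $m$ enters $[\frac35,1.48]$ in bounded time and stays there. From then on, $p=\tilde y_1/m$ satisfies
$$\dot p=(1-a)\,m(3-2m)\,p(1-p)(2p-1)+a\,\frac{1-p}m+o(1).\tag{8}$$
Fix $\beta'>0$ much smaller than $\beta$. By (8), $p$ enters and stays in $[-\beta',1+\beta']$. Then $|d|\le m(1+2\beta')$, so for $\frac35\le m\le1$ the bracket in (7) is at least $m(1-m)(1+4m)-C\beta'$. Thus $m\ge1-C\beta'$ after a further bounded time. By (6), each $\tilde y_i$ also falls to at most $1+\beta'$. This proves (b).

In case (c) we start with $m,d\ge\beta$, and (6) gives $\dot d\ge-C|d|-o(1)$. When $m$ enters $[\frac35,1.48]$, therefore, $p-\frac12$ is bounded below by a positive constant depending on $\beta$. Now (8) carries $p$ up to $1-\beta'$. So $|\tilde y_2|\le C\beta'$, and with the bounds just proved, $|\tilde y-e_1|\le C\beta'$. ∎

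The next function will let us offset a small adverse force by a small relative change in the control. Write $y^\sharp=(|y_1|,|y_2|)$.

**Lemma 3.3.** *There is a smooth function $\phi\ge-1$ on $\mathbb R^2$, symmetric in its two arguments, with these properties. It satisfies $\phi(y)\ge\phi(y^\sharp)$ and $\phi(e_1)<0$. It is positive at distance more than $\frac1{10}$ from $\{e_1,e_2\}$. Finally,*
$$\Gamma(y):=\phi(y)\,\partial_1f_1(y)+4|y_1y_2|\,\phi(y^\sharp)-\nabla\phi(y)\cdot f(y)>0$$
*whenever $y_1\ge0$ and $|y|\le3\Lambda+9A$.*

*Proof.* We first list the zeros of $f$ with $y_1\ge0$. By (5), a zero lies on an axis, on the diagonal, or on the line $m=\frac32$. On that line $f_1+f_2<0$. The zeros are therefore
$$e_1,\quad e_2,\quad (0,0),\quad (0,-\tfrac14),\quad (u,u),\qquad u=\tfrac{3+\sqrt{33}}{12}<\tfrac34 .$$
At these points $\chi=\partial_1f_1+4|y_1y_2|$ takes the values $-5$, $-1$, $1$, $\frac78$ and $u(3-4u)>0$.

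Choose $\nu>0$ so small that $\{Q_0\ge-2\nu\}$ lies within $\frac1{10}$ of $\{e_1,e_2\}$ and $\chi\le-\frac12$ on it. Put $\Psi=e^{-\alpha(Q_0+\nu)}$ and $\phi=\Psi-1$. The only terms of $Q_0$ that are not even in each coordinate are $y_1^3+y_2^3$, so $\phi(y)\ge\phi(y^\sharp)$. Only the claim about $\Gamma$ remains. We have
$$\Gamma=-\chi+\Psi\,\big(\partial_1f_1+\alpha|f|^2\big)+4|y_1y_2|\,\Psi(y^\sharp).$$
This is positive for large $\alpha$, by three cases.

- Where $-Q_0\le\nu/2$, we have $\Gamma\ge\frac12-Ce^{-\alpha\nu/2}$.
- Where $\nu/2\le-Q_0\le2\nu$, $|f|$ is bounded below, so $\Gamma\ge\frac12$.
- Where $-Q_0\ge2\nu$, we have $\Psi\ge e^{\alpha\nu}$. Near $(0,0)$ and $(0,-\frac14)$, $\partial_1f_1\ge c$ gives $\Gamma\ge c\Psi-C$. Near $(u,u)$, $y=y^\sharp$ gives $\Gamma\ge(\Psi-1)\chi$. Elsewhere $|f|\ge c$ and the term containing $\alpha$ dominates. ∎

## 4 Mathematical results for arbitrary schedules

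### 4.1 For two trajectories, preservation of a lead

Given a positive function $\delta(s)$, define along a trajectory
$$n=(z_1-1+\sqrt\delta)^+,\qquad S=y_1-\delta\,\phi(y)-\tfrac8M\,n^2 .$$
Thus $S$ is a corrected activation of the wrong filler. The term $n^2$ accounts for the time the second role takes to be pulled off the grid. For two trajectories $X$ and $X'$ under the same schedule, put
$$D=S-|y_2'|,\qquad D'=S'-|y_2| .$$
If $D$ and $D'$ are both nonnegative, the wrong filler in each trajectory leads the right filler in the other.

**Lemma 4.1.** *There is an absolute $C_1$ such that the following holds for all sufficiently small $\kappa>0$ and all sufficiently large $M$. Let $X$ and $X'$ be trajectories in $\mathcal B'$ with controls $v$ and $v'$. Suppose that $\delta$ is Lipschitz and*
$$g^2/\kappa\le\delta\le\kappa,\qquad|\dot\delta|\le\kappa\delta,\qquad n^2,\ n'^2\le\kappa M\delta.\tag{9}$$
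*Then at almost every time at which $|D|\le\delta^2$ and $D'\ge-\delta^2$,*
$$\dot D\ge v_1-\operatorname{sgn}(y_2')\,v_2'-C_1\delta|v_y|-\tfrac{16}M\,n|v_z|.\tag{10}$$
*The same holds with the two trajectories exchanged.*

*Proof.* Constants in this proof do not depend on $\kappa$. Take $\kappa\le\frac1{16}$, $M\ge1/\kappa$, and $M\ge16|y_1|$ on $\mathcal B'$. Then $g^2$, $\delta^2$, $|\dot\delta|$, $n^2/M$ and $n\sqrt\delta/M$ are all at most $\kappa\delta$.

When $n>0$ we have $z_1\ge\frac34$. Hence
$$f_1(z)\le z_1(1-z_1)(1+4z_1)\le5(1-z_1),\qquad \partial_{z_1}H\le-M/8.\tag{11}$$
So $\dot n\le7\sqrt\delta-aM/8+|v_z|$ when $n>0$, and at almost all times
$$-\tfrac{16}Mn\dot n\ge2an-C\kappa\delta-\tfrac{16}Mn|v_z| .$$
Since $2(1-z_1)-g\ge\sqrt\delta-2n$, we also have
$$\dot y_1\ge(1-a)f_1(y)+a(\sqrt\delta-2n-y_1)+v_1-g^2 .$$
The form of $f_2$ gives, almost everywhere,
$$\tfrac d{ds}|y_2'|\le(1-a)f_1(|y_2'|,y_1')-a|y_2'|+\operatorname{sgn}(y_2')v_2'+g^2 .$$
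Finally, $\nabla\phi\cdot\dot y\le(1-a)\nabla\phi\cdot f(y)+C(a+|v_y|+g^2)$.

When we combine these inequalities, the terms $2an$ cancel. We find that $\dot D$ exceeds the right side of (10) by at least
$$(1-a)\big[f_1(y)-f_1(|y_2'|,y_1')-\delta\,\nabla\phi\cdot f(y)\big]+a\big[\sqrt\delta-y_1+|y_2'|-C\delta\big]-C\kappa\delta.\tag{12}$$
It suffices to show that both brackets are at least $c\delta$.

The assumption on $D$ gives
$$|y_2'|=y_1-\delta\phi(y)+O(\kappa\delta).\tag{13}$$
So the second bracket is at least $\sqrt\delta-C\delta\ge\delta$. It also follows that $y_1\ge-C\delta$ and $|y_2'|=|y_1|+O(\delta)$.

The assumption on $D'$ gives $y_1'\ge|y_2|+\delta\phi(y')-\delta^2$. We claim that
$$y_1'\ge|y_2|+\delta\phi(y^\sharp)-C\delta^2.\tag{14}$$
This is clear if $y_1'\ge|y_2|+\delta\max_{\mathcal B'}\phi$. Otherwise $y'^\sharp$ is within $C\delta$ of $(|y_2|,|y_1|)$. Then $\phi(y')\ge\phi(y'^\sharp)\ge\phi(y^\sharp)-C\delta$ by symmetry, and (14) again follows.

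Now use $y_1'^2-y_2^2\ge2|y_2|(y_1'-|y_2|)$ together with (14):
$$f_1(|y_2'|,y_1')=f_1(|y_2'|,y_2)-2|y_2'|(y_1'^2-y_2^2)\le f_1(|y_2'|,y_2)-4\delta|y_1y_2|\phi(y^\sharp)+C\delta^2 .$$
By (13), $f_1(y)-f_1(|y_2'|,y_2)=\delta\phi(y)\partial_1f_1(y)+O(\kappa\delta)$. So the first bracket in (12) is at least $\delta\Gamma(y)-C\kappa\delta$. Since $\Gamma$ is Lipschitz and $y_1\ge-C\delta$, Lemma 3.3 makes this at least $c\delta$ for small $\kappa$. ∎

Taking $X'=X$ gives a useful special case:

> (∗) Under (9), an uncontrolled trajectory that satisfies $S\ge|y_2|$ at one time continues to do so.

### 4.2 For every window, returning costs little more than escaping

Fix $\kappa$ as in Lemma 4.1, so small that $y_1-\kappa\phi(y)>0$ on $\Delta$. This is possible because $y_1$ vanishes on $\Delta$ only at $e_2$, where $\phi<0$.

If $y_1-|y_2|\ge\kappa\phi(y)$, then $y_1>|y_2|$. Otherwise we would have $\phi(y)\le0$, which would place $y$ within $\frac1{10}$ of $e_2$ and give $y_1-|y_2|<-\kappa$. By compactness we can therefore fix $\beta\le\frac1{20}$ so that, in $\mathcal B'$,
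$$y_1-|y_2|\ge\kappa\phi(y)\quad\Longrightarrow\quad y_1-|y_2|\ge2\beta.\tag{15}$$
We also require that, whenever $|y-e_1|\le2\beta$ and $\operatorname{dist}(y',\Delta)\le2\beta$,
$$y_1-\kappa\phi(y)\ge|y_2'|+\beta,\qquad y_1'-\kappa\phi(y')\ge|y_2|+\beta.\tag{16}$$
This holds for small $\beta$, because both inequalities are strict at $\beta=0$.

We use three nested sets. Let $\mathcal C_0\supset\mathcal B$ be a ball, depending only on $\bar T$, that contains the solution of (4) with probability at least $\frac12$ at each time. Lemma 3.1(b) provides one. Let
$$\mathcal C_1=\{X\in\mathcal B:\operatorname{dist}(y,\Delta)\le2\beta\},\qquad \mathcal C_2=\{X\in\mathcal B:|y-e_1|\le2\beta\}.$$
The set $\mathcal C_2$ represents the wrong answer. The intermediate set $\mathcal C_1$ is needed because $Q_0$ has a spurious local maximum in the negative quadrant. A point is *well inside* $\mathcal C_j$ if its $\beta$-neighborhood lies in $\mathcal C_j$.

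Choose an integer $L=L(g,\bar T)\ge2L_0$ with $e^{-\kappa L/2}\le g^2$, so large that uncontrolled trajectories from $\mathcal C_0$ are in $\mathcal B$ at all times after $L/2$. A *window* is an interval $[s_0,s_1]$ of integer length at least $2L$, and its *interior* is $[s_0+L,s_1-L]$. Let $V$ be the largest integral of $\sigma^2$ over a unit interval in the interior, with $V=0$ if there is none. Controls on a window are always supported in its interior. By Cauchy–Schwarz, $[v]\le\sqrt V\,\|v\|$.

Fix $j\in\{1,2\}$. For a starting point in $\mathcal C_{j-1}$, take the infimum of $\|v'\|$ over controls with $[v']\le3A$ whose exact trajectory ends well inside $\mathcal C_j$. The *return cost* $I$ of the window is the supremum of this infimum over starting points.

**Proposition 4.2.** *There are absolute constants $M$, $g_0$ and $C_2$ such that, for $g\le g_0$ and $\gamma=C_2g^2$, every window has these properties.*

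*(a) $I\le A/\sqrt V$.*

*(b) If $v=0$ or $(1+\gamma)\|v\|<I$, then every trajectory with control $v$ that starts in $\mathcal C_j$ ends well inside $\mathcal C_j$.*

*Proof.* For (a), assume $V>0$ and wait for a unit interval on which $\int\sigma^2=V$. The state is then in $\mathcal B$. Apply $v_1'=A\sigma^2/V$ until $y_1=2\Lambda+1$, which happens by Lemma 3.1(c). The cost is at most $A/\sqrt V$. By Lemma 3.2, the trajectory ends well inside $\mathcal C_2\subset\mathcal C_1$.

For (b), the case $v=0$ is Lemma 3.2. Otherwise (a) gives $\sqrt V\|v\|\le A$, so $[v]\le A$. Suppose that a trajectory $X$ with control $v$ starts in $\mathcal C_j$ and does not end well inside it. From an arbitrary point of $\mathcal C_{j-1}$ we construct an exact trajectory $X'$ that ends well inside $\mathcal C_j$, with
$$|v'|\le3|v|,\qquad\|v'\|\le(1+\gamma)\|v\| .$$
This contradicts $(1+\gamma)\|v\|<I$.

*The case $j=1$.* Initially $m>\frac35$, and by (7) this persists until $s_0+L$. By Lemma 3.2(b), $m<\frac1{20}$ at time $s_1-L$. So there is an interval $[\tau_0,\tau_1]$ in the interior on which $m$ goes from $\frac35$ to $\frac1{20}$ and stays between these values.

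Let $v'=-v$ on this interval and $v'=0$ elsewhere. Lemma 3.2(a) gives $m'(\tau_0)\ge-\frac12$, so $\Sigma=m+m'$ starts at $\frac1{10}$ or above. By (6), the controls cancel in $\dot\Sigma$. When $\frac1{20}\le\Sigma\le\frac1{10}$, both $m$ and $m'$ are at most $\frac35$. Since $h(m)\ge m$ for $m\le1$, (7) then gives
$$\dot\Sigma\ge(1-a)\Sigma+a(2-\Sigma)-o(1)>0 .$$
Hence $m'(\tau_1)\ge\frac1{20}$, and Lemma 3.2 finishes this case.

*The case $j=2$.* Put $s_2=s_1-L/2$, and on $[s_0,s_2]$ define
$$\delta_*=\kappa^{-1}\big(g^2+16[v_z]^2/M\big),\qquad \delta(s)=\max\{\delta_*,\ \kappa e^{-\kappa(s-s_0)},\ \kappa e^{-\kappa(s_2-s)}\}.$$
For large $M$ and small $g$, $\delta_*$ is as small as we please. So $\delta=\kappa$ at $s_0$ and $s_2$, while $\delta=\delta_*$ on the interior.

We check (9). For $z_1>1$, the first bound in (11) and $\partial_{z_1}H\le-M(z_1-1)$ give $\dot z_1\le-5(z_1-1)+|v_z|+g^2$. Therefore
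$$n\le\sqrt\delta+Ce^{-5(s-s_0)}+g^2+2[v_z]\le C\sqrt\delta+2[v_z],\tag{17}$$
where $C$ may now depend on $\kappa$. Since $8[v_z]^2\le\kappa M\delta/2$, we get $n^2\le\kappa M\delta$ for large $M$. The same argument applies to $X'$, for which we will take $v_z'=0$.

For large $M$, (16) shows that $D$, $D'$ and $S-|y_2|$ are positive at $s_0$. There must be a first time $\tau\le s_2$ at which $S=|y_2|$. Otherwise (15) would apply at $s_2$, and Lemma 3.2 would put $X(s_1)$ well inside $\mathcal C_2$.

On $[s_0,\tau]$, let
$$\omega=|v_1|+C_1\delta_*|v_y|+\tfrac{16}Mn|v_z|,\qquad v_1'=|v_2|+2C_1\delta_*(|v_2|+\omega).$$
Set $v_2'=-\operatorname{sgn}(y_2')\,\omega$ until $y_2'$ first vanishes, and $v_2'=0$ afterwards. Since $X'$ is exact, $y_2'$ then remains zero. After $\tau$, set $v'=0$. These choices give
$$|v'|\le(1+C\delta_*)|v_y|+\tfrac CM\,n|v_z|\le3|v|,\tag{18}$$
so $X'$ stays in $\mathcal B'$.

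We claim that $\min(D,D')\ge0$ on $[s_0,\tau]$. Consider times before $\tau$ at which this minimum lies in $[-\delta_*^2,0)$.

- If $D$ attains the minimum, then $y_2'\neq0$, since otherwise $D=S>|y_2|$. So (10) and the choice of $\omega$ give $\dot D\ge0$.
- If $D'$ attains the minimum, the exchanged form of (10) gives $\dot D'\ge v_1'-|v_2|-C_1\delta_*|v_y'|$. This is nonnegative because $|v_y'|\le2(|v_2|+\omega)$.

The minimum is absolutely continuous and starts positive, so the claim follows. At time $\tau$ it gives
$$S'\ge|y_2|=S\ge|y_2'| .$$
By (∗), $S'\ge|y_2'|$ still holds at $s_2$. By (15) and Lemma 3.2, $X'$ ends well inside $\mathcal C_2$.

It remains to bound the cost. Let $\lambda=\|v_z\|/\|v\|$, so that $[v_z]\le A\lambda$. Then $\delta_*\le C(g^2+\lambda^2/M)$, and (17) gives $n\le C(g+\lambda)$ on the interior. By (18),
$$\frac{\|v'\|}{\|v\|}\le\Big(1+Cg^2+\frac{C\lambda^2}M\Big)\sqrt{1-\lambda^2}+\frac{C(g+\lambda)\lambda}M\le1+C_2g^2-\lambda^2\Big(\frac12-\frac{C}M\Big).$$
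For large $M$ the last term can be dropped. ∎

Informally, noise spent on the second role can help the network escape the wrong answer. For large $M$, though, it helps by less than it costs.

### 4.3 For every schedule, a polynomial lower bound on the error

From here to the end of Section 4, constants $C$ and $c$ may depend on $g$ and $\bar T$, but not on the schedule or its length. We take $g_0$ small enough that $\gamma\le1$.

We need two standard facts about Gaussian measures (Borell, 1975; Ledoux, 1996). Let $\zeta$ be the increment process of $\xi$ on an interval. Let $|\cdot|_\infty$ be the supremum norm there, and let $P_w=\mathbb P(|\zeta|_\infty\le w)$. The Cameron–Martin inequality states that
$$\mathbb P\big(|\zeta-\textstyle\int v|_\infty\le w\big)\ge P_w\,e^{-\|v\|^2/2}.\tag{19}$$
With $\Phi$ the normal distribution function, Borell's inequality states that
$$\mathbb P\big(|\zeta-\textstyle\int v|_\infty\le w\text{ for some }v\text{ with }\|v\|\le r\big)\ge\Phi\big(\Phi^{-1}(P_w)+r\big).\tag{20}$$
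Since $\zeta$ is a time-changed Brownian motion, $P_w$ is bounded below in terms of $w$, $\bar T$ and the length of the interval.

Write $X_k=X(kL)$ and $\Theta=1+\int_0^\infty\sigma^2ds$, which we assume finite.

**Lemma 4.3.** *Let $X(0)\in\mathcal I$ and $j\in\{1,2\}$. If $\mathbb P(X_k\in\mathcal C_{j-1})\ge\pi$ for all $k\ge1$, then $\mathbb P(X_J\in\mathcal C_j)\ge c\,\pi\,\Theta^{-14\gamma}$ for all $J\ge1$.*

*Proof.* **Small noise.** Choose $w\le\beta/3$ so small that moving a point of the unit neighborhood of $\mathcal B'$ by $3w$ changes $\mu$ by at most $g^2$. Suppose that $X$ starts in $\mathcal B$ and that the noise increment equals $\int v+r$, with $[v]\le A$ and $|r|_\infty\le3w$. Then $X-r$ is a trajectory with control $v$ as long as it stays in that neighborhood. By Lemma 3.1(a), it never leaves $\mathcal B'$. If it ends well inside $\mathcal C_j$, then $X$ ends in $\mathcal C_j$.

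Call $[(k-1)L,kL]$ *epoch* $k$, and call it *quiet* if the noise increment on it has supremum norm at most $w$. Epochs are quiet independently, each with probability at least some $c_0>0$. By Lemma 3.2, a quiet epoch takes $\mathcal C_j\cup\mathcal I$ into $\mathcal C_j$. Call $k\le J$ a *rest* if epoch $k$ is quiet and either $k=J$ or epoch $k+1$ is quiet.

**Bad events.** Let $\ell\ge4$ be an even integer, fixed below. For $i\ge1$ and $i+2\le k\le\min(i+\ell,J)$, let $I_{ik}$ be the return cost of the window $[iL,kL]$. Put $\rho_i=\max_ke^{-I_{ik}^2/2}$, with $\rho_i=0$ if there is no such $k$. Define two kinds of bad event.

- $E_{ik}$: the noise increment on the interior of the window is not within $w$ of $\int v$ for any control $v$ allowed in Proposition 4.2(b).
- $E_i$, for $i+\ell\le J$: there is no rest among $i+1,\dots,i+\ell$.

By (20),
$$\mathbb P(E_{ik})\le1-\Phi\Big(\frac{I_{ik}}{1+\gamma}-C\Big)\le C\rho_i^{(1+\gamma)^{-3}} .$$

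To bound $\mathbb P(E_i)$, let $V\le2\bar T$ belong to the window $[iL,(i+\ell)L]$. Split its interior into $(\ell-2)/2$ pairs of consecutive epochs. On $E_i$, no pair is quiet in both epochs. For each pair this has probability at most
$$\min(1-c_0^2,\ Ce^{-c/V})\le e^{-c'/V},$$
with $c'$ independent of $\ell$. Fix $\ell$ so that $c'(\ell-2)\ge A^2$. Proposition 4.2(a) then gives $\mathbb P(E_i)\le e^{-A^2/2V}\le\rho_i$.

Let $u_i$ be the probability that some bad event with first index $i$ occurs, and let $V_i=\int_{iL}^{(i+\ell)L}\sigma^2$. Since $v=0$ is allowed, a fourth moment bound gives $\mathbb P(E_{ik})\le CV_i^2$. The bound above also gives $\mathbb P(E_i)\le CV_i^2$. As $(1+\gamma)^3\le1+7\gamma$, we conclude that
$$\rho_i\ge c\,u_i^{1+7\gamma},\qquad\sum_iu_i^{1/2}\le C\Theta.\tag{21}$$

**Staying.** Suppose that $X_i\in\mathcal C_j$ with $i<J$, that epochs $i+1$ and $J$ are quiet, and that no bad event with first index at least $i$ occurs. The first rest $k>i$ satisfies $k\le\min(i+\ell,J)$. If $k=i+1$, then $X_k\in\mathcal C_j$ because that epoch is quiet. Otherwise the first and last epochs of $[iL,kL]$ are quiet and $E_{ik}$ does not occur. The noise on this window is then within $3w$ of $\int v$ for an allowed control $v$, so $X_k\in\mathcal C_j$ by Proposition 4.2(b). Repeating the argument from $k$ gives $X_J\in\mathcal C_j$.

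Let $i_*\ge1$ be the least index with $\sum_{i\ge i_*}u_i\le c_0^2/2$. Let $G$ be the event that $X_i\in\mathcal C_j$ for some $i\in[i_*,J]$. The noise events just used depend only on increments after time $iL$. The Markov property at the first such $i$ therefore gives
$$\mathbb P(X_J\in\mathcal C_j)\ge\tfrac12c_0^2\,\mathbb P(G).\tag{22}$$
If $i_*=1$, then $\mathbb P(G)\ge c_0$, since a quiet first epoch suffices. We are also done if $\mathbb P(G)\ge\pi/2$. Assume neither holds.

**Returning.** From any point of $\mathcal C_{j-1}$ at time $iL$, some control of cost arbitrarily close to $I_{ik}$, or less, leads well inside $\mathcal C_j$ at time $kL$. Its trajectory stays in a fixed ball, and the window has length at most $\ell L$. By Gronwall's inequality, $X_k\in\mathcal C_j$ whenever the noise is within a fixed distance $w'>0$ of the integral of this control. By (19), the process therefore visits $\mathcal C_j$ at some index in $[i+2,\min(i+\ell,J)]$ with conditional probability at least $c\rho_i$.

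For $i\ge i_*-1$, with probability at least $\pi/2$ we have $X_i\in\mathcal C_{j-1}$ and no visit to $\mathcal C_j$ at an index in $[i_*,i]$. So the first visit from $i_*$ onward falls in $(i,i+\ell]$ with probability at least $c\pi\rho_i$. Summing over $i$,
$$\ell\,\mathbb P(G)\ge c\pi\sum_{i\ge i_*-1}\rho_i.\tag{23}$$

By the minimality of $i_*$, $\sum_{i\ge i_*-1}u_i>c_0^2/2$. By (21), the terms with $u_i^{1/2}\le c_1/\Theta$ contribute at most $c_0^2/4$ when $c_1$ is small. Each remaining term satisfies $\rho_i\ge c\,\Theta^{-14\gamma}u_i$. So the sum in (23) is at least $c\,\Theta^{-14\gamma}$, and (22) completes the proof. ∎

We can now prove the main result.

**Theorem 4.4.** *There are absolute constants $M$, $K$ and $g_0>0$ with the following property. For $0<g\le g_0$ and $\bar T>0$ there is a $c=c(g,\bar T)>0$ such that the solution of (2) with $H=H_g$ satisfies*
$$\mathbb P\big(y_1(t_{\rm end})>y_2(t_{\rm end})\big)\ \ge\ c\,\Big(1+\int_0^{t_{\rm end}}T(t)\,dt\Big)^{-Kg^2}$$
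*for every $t_{\rm end}$, every initial state in $\mathcal I$, and every schedule with $T\le\bar T(1+q)$. On this event, $x^*$ is not the nearest grid point and $|X(t_{\rm end})-x^*|>1/\sqrt2$.*

*Proof.* Continue (4) beyond the end of the schedule with $a=\sigma=0$. The continuation has $\dot y=f(y)$, which preserves the sign of $y_1-y_2$. Apply Lemma 4.3 with $j=1$ and $\pi=\frac12$, and then with $j=2$. This gives $\mathbb P(X_J\in\mathcal C_2)\ge c\,\Theta^{-28\gamma}$ for every $J$. Choose $JL$ beyond the end of the schedule. Since $y_1>y_2$ on $\mathcal C_2$ and $\Theta=1+2\int T\,dt$, the theorem follows with $K=28C_2$. ∎

The bound is uniform in the size of $q$ and in the speed at which either parameter varies. It extends to a random initial state independent of the noise, with an extra factor $\mathbb P(X(0)\in\mathcal I)$.

## 5 Finite-time schedules that attain the exponent

The exponent is attained by equilibrating at $q$ of order $1/g$ and then quenching. The ingredients are standard, and we include the proof to track the dependence on $g$ and $\eta$.

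**Theorem 5.1.** *Fix $F$ and $R$. There are $C,k>0$ such that the following holds. Let $H$ have all entries of $W$ and $b$ in $[-1,1]$, and gap at least $g\in(0,1]$, with optimum $x^*$. For all $\eta>0$ and $t_{\rm end}\ge2$ there is a two-stage schedule, with $q$ nondecreasing and $T\le1$ nonincreasing, such that*
$$\mathbb P\big(|X(t_{\rm end})-x^*|>\eta\big)\le Cg^{-N}t_{\rm end}^{-kg^2}$$
*from every initial state in $[-2,2]^N$.*

*Proof.* Constants here depend only on $F$ and $R$. At a grid point, the Hessian of $Q$ is diagonal with entries $-1$ and $-5$. So there is an $r_0>0$ such that $(X-x^*)\cdot\nabla Q\le-\frac12|X-x^*|^2$ on the ball $U$ of radius $r_0$ about $x^*$.

Let $x$ be a grid point nearest to $X$, at distance $r$. Then $Q(X)\le-cr^2$ and $H(X)\le H(x)+C(r+r^2)$. For $q_0=C_3/g$ with $C_3$ large, it follows that
$$H(X)+q_0Q(X)\le H(x^*)-g/2-r^2\qquad\text{for }X\notin U .$$
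On a ball of radius $cg$ about $x^*$, we have $H+q_0Q\ge H(x^*)-g/4$. So for $0<T\le1$, the invariant law $\varpi\propto e^{(H+q_0Q)/T}$ satisfies
$$\varpi(U^c)\le Cg^{-N}e^{-g/4T}.\tag{24}$$

Hold $q=q_0$ and $T=q_0\theta$ until time $t_{\rm end}-1$. In the clock $s=q_0t$, the drift is $\mu=\nabla Q+\nabla H/q_0$ and the temperature is $\theta$. Up to a constant, $-Q$ is a convex function plus $\sum_i(\frac12X_i^4-X_i^3-\frac12X_i^2)$. Each summand has second derivative at least $2$ outside a bounded interval. Hence there is an $r_1>0$ such that
$$(X-X')\cdot(\mu(X)-\mu(X'))\le r_1|X-X'|-|X-X'|^2 .$$
This also bounds the first moment of $\varpi$ by $C$.

Couple $X$ to a stationary copy by reflection (Lindvall & Rogers, 1986). Until they meet, their distance $r$ has drift at most $r_1-r$ and noise coefficient $\sqrt{8\theta}$. The function
$$\psi(r)=\frac1{4\theta}\int_0^r\int_u^\infty e^{[(u-r_1)^2-(u'-r_1)^2]/8\theta}\,du'\,du$$
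solves $4\theta\psi''+(r_1-r)\psi'=-1$ and has $0\le\psi'\le Ce^{r_1^2/4\theta}$. So the mean meeting time is at most $Ce^{r_1^2/4\theta}$.

Take $\theta=r_1^2/(2\log t_{\rm end})$. We may assume $q_0\theta\le1$, since otherwise the claimed bound exceeds $1$ for large $C$. By Markov's inequality and (24),
$$\mathbb P\big(X(t_{\rm end}-1)\notin U\big)\le Ct_{\rm end}^{-1/2}+Cg^{-N}t_{\rm end}^{-kg^2}.$$

In the last unit of time, set $T=0$ and $q=\max(q_0,C_4/\eta)$. Inside $U$,
$$\tfrac d{dt}|X-x^*|\le-\tfrac q2|X-x^*|+C .$$
For large $C_3$ and $C_4$, a state in $U$ therefore stays in $U$ and ends within $\eta$ of $x^*$. Taking $k\le\frac12$ completes the proof. ∎

Let $t_*(g,\eta,\epsilon)$ be the optimal worst-case time. That is, it is the infimum of the times $t$ such that every Harmony in Theorem 5.1 admits a schedule, with $T\le1$ and $t_{\rm end}\le t$, that ends within $\eta$ of its optimum with probability at least $1-\epsilon$ from every start in $[-2,2]^N$.

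**Corollary 5.2.** *Let $F=2$ and fix $R\ge2$. There are $c,C>0$ such that, for all small $g$ and all $\eta\in(0,\frac12]$,*
$$\frac c{g^2}\le\liminf_{\epsilon\to0}\frac{\log t_*}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\log t_*}{\log(1/\epsilon)}\le\frac C{g^2}.$$

*Proof.* The upper bound is Theorem 5.1. For the lower bound use $H_{Mg}/M$, which has entries in $[-1,1]$ and gap $g$. Give any further roles a unit bias toward one filler and no couplings. Running this network with $(q,T)$ for time $t$ amounts, on the first two roles, to running $H_{Mg}$ with $(Mq,MT)$ for time $t/M$. Theorem 4.4 applies. ∎

## 6 Discussion

Theorems 4.4 and 5.1 determine, up to constants in the exponent, how far the estimate (1) can be improved in the worst case. The tolerance $\eta$ need not cost any time. The factor $g^{-2}$ survives gradual increase of $q$, reheating, and every other bounded-temperature schedule, even for a concave Harmony whose discrete problem is solved by greedy search.

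Small errors matter when many decisions must all be right. For fixed small $g$, take $n$ uncoupled copies of (3), each started in $\mathcal I$. By independence, getting all of them right with probability $\frac12$ requires an error of at most $(\log2)/n$ in each. With bounded temperature, this takes time $n^{\Omega(1/g^2)}$ as $n\to\infty$. Greedy search on the grid needs $O(n)$ moves.

A better exponent can be obtained by changing the network. Apply $u\mapsto\sin^2(\pi u/2)$ to each activation before evaluating $H$. This preserves the grid values, makes the gradient of the Harmony bounded, and makes that gradient vanish on the grid. The proof of Theorem 5.1 then works with $q_0$ independent of $g$, and gives an exponent of order $g$. This agrees with the benefit of saturating nonlinearities that Böhm et al. (2021) observed numerically.

Our lower bound has limits. Its prefactor depends on $g$, so it does not describe the regime in which $\epsilon$ is fixed and $g\to0$. It concerns one run, read out at the end, under a schedule that does not observe the state. Feedback and selection among repeated runs lie outside it. We have also treated only two fillers per role, and only optimization. Larger alphabets and the corresponding question for Boltzmann sampling are not settled here.
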